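# THE LEAST NUMBER OF PARAMETERS FOR REGULAR SEPARATION UNDER AN IMAGE REGULARITY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar optimization problems constrained by a closed convex pointed cone with nonempty interior. Yao, Tammer and Günther characterized an image regularity condition, (IRC1), by KKT saddle points, using Gerstewitz functions in which a whole closed set is a parameter. We determine how many real parameters are needed in place of this set, among jointly continuous classes of separation functions with a σ-compact parameter set. To separate regularly all problems satisfying (IRC1), the least number is one if the dependence on the parameter is $C^\infty$, two if it is real analytic, and two if it is convex. No finite number suffices if it is both convex and analytic, or if all members of the class are regular. The optimal classes are explicit families of Gerstewitz functions. We also compute these numbers for every subfamily of problems. All the lower bounds already hold for one-variable linear programs over a single cone in $\mathbb R^4$, and this dimension is minimal.

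**Keywords.** Conic linear program; Gerstewitz function; Image space analysis; Regularity condition; Saddle point; Singular vector.

## 1. Introduction

A multiplier rule is informative when the multiplier is a simpler object than the problem it certifies. Regularity conditions are the price of this simplicity, since a smaller supply of multipliers requires a stronger assumption on the problem. It is therefore natural to fix a regularity condition and ask for the smallest supply of multipliers that serves all problems satisfying it.

Image space analysis [1] makes this question precise. A feasible point is optimal when the extended image $\mathscr E$ of the problem misses a ray $\mathscr H_u$ of a convex cone $\mathscr H$, and a multiplier is the parameter of a function separating $\mathscr E$ from $\mathscr H$. Yao, Tammer and Günther [2] studied the conditions

$$\operatorname{cl}\mathscr E\cap\mathscr H_u=\emptyset \tag{IRC1}$$

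and

$$\operatorname{cl}\operatorname{cone}\mathscr E\cap\mathscr H_u=\emptyset. \tag{IRC2}$$

The second one characterizes exact penalization [2, 3]. For finitely many constraints, Peng, Kasimbeyli, Flores-Bazán and Yao [4] recently showed that it also characterizes strong duality for the sharp augmented Lagrangian, and described all dual solutions. Thus finitely many multipliers suffice under (IRC2).

The weaker condition (IRC1) expresses lower semicontinuity of the perturbation function, which is usually associated with a zero duality gap without dual attainment [5, 6]. Nevertheless, it is proved in [2] that (IRC1) gives a regular separation and a KKT saddle point. The separation functions there are Gerstewitz functions [7] whose parameter includes a closed set, and the set chosen in the proof is $\operatorname{cl}\mathscr E$ itself. As observed in [4, Remark 3.12], these functions are defined implicitly, and (IRC1) does not give a dual solution for the sharp augmented Lagrangian.

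Our purpose is to find out exactly how far this set parameter can be reduced. We show that it can be replaced by two real numbers, which enter through an explicit entire function, whatever the number of constraints. One analytic parameter is not enough. Two is also the least number for convex dependence, which is the case of a Lagrangian that is concave in the multiplier. One $C^\infty$ parameter suffices, while no finite number does if convexity and analyticity are required together. These are special cases of Theorem 4.2, which divides all families of problems satisfying (IRC1) into three types and gives the least number of parameters for each. All classes are assumed jointly continuous, with a σ-compact parameter set.

The idea behind the gap between one and two analytic parameters comes from Diophantine approximation. Khintchine [8] constructed totally irrational vectors in the plane that satisfy very good approximate integer relations at every scale, which is impossible on the line; see [9] for a modern treatment. Lemmas 3.1 and 4.2 are elementary variants of this phenomenon. The three types correspond to the classical distinction between bounded, unbounded and dominating sets of sequences [10]. For conic linear programs, the closest work concerns error bounds, which can be non-Hölderian for the exponential cone [11] and have exponent $1/2$ almost everywhere for a class of three-dimensional cones [12]. To our knowledge, the least number of separation parameters under (IRC1) has not been determined before.

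Section 2 fixes the notation. Section 3 constructs the classes and derives saddle point and duality statements. Section 4 proves the lower bounds, Section 5 determines the type of concrete families, and Section 6 concludes.

## 2. Preliminaries

Let $Z\ne\{0\}$ be a real Banach space, let $K\subset Z$ be a closed convex pointed cone, and fix $e\in\operatorname{int}K$. The function

$$\tau(v):=\max\{t\in\mathbb R:\ v-te\in K\}$$

is finite, Lipschitz, concave, positively homogeneous and $K$-monotone. It satisfies $\tau(v+te)=\tau(v)+t$, and $\tau(v)\ge0$ if and only if $v\in K$. Sequences are indexed by $n\ge1$, and $\inf\emptyset=+\infty$.

A *problem* $P$ consists of a program

$$\min\{f(x):\ x\in X,\ g(x)\in K\}$$

and a feasible point $\bar x$. Here $X$ is a Banach space, and $f:X\to\mathbb R$ and $g:X\to Z$ are arbitrary. We put

$$\mathscr K:=\{(f(\bar x)-f(x),g(x)):x\in X\},\qquad \mathscr H:=(0,\infty)\times K,$$

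$$\mathscr E:=\mathscr K-\operatorname{cl}\mathscr H,\qquad \mathscr H_u:=(0,\infty)\times\{0\}.$$

The collection $\mathscr W$ used in [2] consists of the Gerstewitz functions

$$\xi_{A,k}(y):=\inf\{\mu\in\mathbb R:\ y\in\mu k+A\},$$

where $k\in\operatorname{int}\mathscr H$ and $A$ is a proper closed subset of $\mathbb R\times Z$ with $A-\operatorname{int}\mathscr H\subseteq\operatorname{int}A$ and $\operatorname{int}A\cap\mathscr H=\emptyset$.

**Definition 2.1.** Let $d\ge1$. A *$d$-parameter class* is a family $(w_\theta)_{\theta\in\Theta}$ of real functions on $\mathbb R\times Z$ such that $\Theta\subseteq\mathbb R^d$ is σ-compact, $(\theta,u,v)\mapsto w_\theta(u,v)$ is continuous, and $w_\theta\ge0$ on $\mathscr H$. A parameter $\theta$ is *regular* if $w_\theta>0$ on $\mathscr H$. The class is called

(i) *smooth* (*analytic*) if all maps $\theta\mapsto w_\theta(u,v)$ have $C^\infty$ (real analytic) extensions to a common open set $U\supseteq\Theta$;

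(ii) *convex* (*affine*) if $\Theta$ is convex and all these maps are convex (affine);

(iii) *regular* if every parameter is regular.

**Definition 2.2.** A class is *complete* for a family $\mathscr P$ of problems if, for every $P\in\mathscr P$, there is a regular $\theta$ with $w_\theta\le0$ on $\mathscr E$.

**Remark 2.1.** If the $w_\theta$ are $\operatorname{cl}\mathscr H$-monotone, as all members of $\mathscr W$ are, then $\mathscr E$ can be replaced by $\mathscr K$ in Definition 2.2. For the family of all problems satisfying (IRC1) this holds without monotonicity, because $\mathscr E$ is the image of the problem obtained by adding slack variables. Continuity cannot simply be dropped: the single function equal to $u$ for $v\in K$ and to $-1$ otherwise would separate at every optimal point.

We measure a problem by the least violation of the constraint that gains $1/n$ in the objective:

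$$\delta_n(P):=\min\Big\{1,\ \inf\big\{\max\{0,-\tau(g(x))\}:\ f(x)\le f(\bar x)-\tfrac1n\big\}\Big\}.$$

This sequence is nonincreasing, and the definition of $\mathscr E$ gives

$$\delta_n(P)=\inf\big(\{1\}\cup\{t\ge0:\ (1/n,-te)\in\mathscr E\}\big), \tag{2.1}$$

$$(u,v)\in\mathscr E,\ u\ge1/n\ \Longrightarrow\ \delta_n(P)\le\max\{0,-\tau(v)\}. \tag{2.2}$$

**Lemma 2.1.** *(IRC1) holds if and only if $\delta_n(P)>0$ for all $n$. In this case $\mathscr E\cap\mathscr H=\emptyset$.*

*Proof.* If $\delta_n(P)=0$, then $(1/n,0)\in\operatorname{cl}\mathscr E$ by (2.1). If $(u,0)\in\operatorname{cl}\mathscr E$ and $u>1/n$, then (2.2) and the continuity of $\tau$ give $\delta_n(P)=0$. The last assertion also follows from (2.2). □

**Definition 2.3.** A family $\mathscr P$ of problems over $K$ satisfying (IRC1) is of

- *type I* if there is a positive sequence $(c_n)$ such that every $P\in\mathscr P$ has $\delta_n(P)\ge c_n$ for all large $n$;
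- *type III* if, for every positive sequence $(c_n)$, some $P\in\mathscr P$ has $\delta_n(P)<c_n$ for all large $n$;
- *type II* otherwise.

The threshold implicit in "for all large $n$" may depend on $P$.

**Remark 2.2.** (i) A family is not of type III exactly when there is a positive sequence $(c_n)$ such that each of its problems has $\delta_n(P)\ge c_n$ for infinitely many $n$. This property passes to countable unions: if $(c_n^j)$ serves the $j$-th family, take $c_n=\min_{j\le n}c_n^j$.

(ii) The problems satisfying (IRC2) form a family of type I. Indeed, for such a problem there is $\gamma\in(0,1)$ with $(1,-te)\notin\operatorname{cone}\mathscr E$ for $0\le t\le\gamma$. Hence $\delta_n(P)\ge\gamma/n$ by (2.1), and $c_n=n^{-2}$ works.

## 3. Weak Separation Functions with One or Two Parameters

Put

$$\chi_n(r):=2^{-n-1}\min\{1,\max\{0,r-2/n\}\}.$$

For a sequence $b=(b_n)$ in $[0,1]$, define

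$$\varphi_b:=\sum_{n\ge1}b_n\chi_n,\qquad W_b(u,v):=\min\{u,\tau(v)\}+\varphi_b(u-\tau(v)). \tag{3.1}$$

The function $\varphi_b$ is nondecreasing and $\frac12$-Lipschitz, and it vanishes on $(-\infty,0]$.

**Proposition 3.1.** *The following assertions hold.*

(i) *$W_b$ is $\operatorname{cl}\mathscr H$-monotone and nonnegative on $\mathscr H$, and $\lambda W_b\in\mathscr W$ for all $\lambda>0$.*

(ii) *$W_b>0$ on $\mathscr H$ if and only if infinitely many $b_n$ are positive.*

(iii) *$W_b(0,v)=0$ for $v\in K$, and $W_b(0,v)\le\tau(v)/2<0$ for $v\notin K$.*

(iv) *If $0<b_n\le\delta_n(P)$ for all $n$, then $W_b\le0$ on $\mathscr E$.*

*Proof.* Write $t=\tau(v)$. Then $W_b(u,v)=t+h(u-t)$, where $h(r)=\min\{r,0\}+\varphi_b(r)$ is nondecreasing and 1-Lipschitz. So $W_b$ is nondecreasing in $u$ and in $t$. On $\mathscr H$ we obtain $W_b(u,v)\ge W_b(u,0)=\varphi_b(u)\ge0$, which also proves (ii).

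Let $A=\{W_b\le0\}$. Since $W_b(y+\mu(1,e))=W_b(y)+\mu$, the closed set $A$ is proper, $\operatorname{int}A\subseteq\{W_b<0\}$, and $\xi_{A,(1,e)/\lambda}=\lambda W_b$. By monotonicity, the open set $A-\operatorname{int}\mathscr H$ lies in $A$. This proves (i). Assertion (iii) follows from $0\le\varphi_b(r)\le\max\{0,r/2\}$.

For (iv), let $(u,v)\in\mathscr E$, so that $(u,v)\notin\mathscr H$ by Lemma 2.1.

Case 1: $u\le t$. Then $u\le0$ and $W_b(u,v)=u$.

Case 2: $t<u\le-t$. Then $W_b(u,v)\le t+(u-t)/2\le0$.

Case 3: $u>|t|$. Then $t<0$ and $u-t<2u$. If $\chi_n(u-t)>0$, then $u>1/n$, and (2.2) gives $b_n\le-t$. Hence $\varphi_b(u-t)\le-t/2$ and $W_b(u,v)<0$. □

It remains to produce arbitrarily small positive sequences from few real parameters. Write $\|x\|$ for the distance from $x\in\mathbb R$ to $\mathbb Z$. Let $F_n$ be the set of numbers in $[1/2,1]$ that are sums of $n$ elements of $\{0,1,\frac12,\frac14,\dots\}$, with repetitions allowed. The sets $F_n$ are compact and increasing, contain $1/2$ and $1$, and consist of dyadic rationals.

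**Lemma 3.1.** (i) *For every positive sequence $(\varepsilon_n)$ there is $s\in(1/2,1)$ with $0<\operatorname{dist}(s,F_n)\le\varepsilon_n$ for all $n$.*

(ii) *For every positive sequence $(\varepsilon_n)$ there are $s_1,s_2$, neither a dyadic rational, with $\min\{\|2^ns_1\|,\|2^ns_2\|\}\le\varepsilon_n$ for all $n$.*

(iii) *For every positive sequence $(c_n)$ there are positive integers $q_1<q_2<\cdots$ with the following property. If $(\varepsilon_n)$ is nonincreasing and $\varepsilon_n\ge c_n$ infinitely often, then some $s\in\mathbb R$ satisfies $0<\|q_ns\|\le\varepsilon_n$ for all $n$.*

*Proof.* (i) Choose integers with $m_1=1$, $m_{n+1}\ge m_n+2$ and $2^{1-m_{n+1}}\le\varepsilon_n$. The number $s=\sum_j2^{-m_j}$ is not a dyadic rational. Its $n$-th partial sum lies in $F_n$, and the remainder is at most $\varepsilon_n$.

(ii) Choose integers $1=m_1<m_2<\cdots$ with

$$2^{m_{j+1}+1-m_{j+2}}\le\min\{\varepsilon_n:\ n\le m_{j+1}\}.$$

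Put $s_1=\sum_{j\text{ odd}}2^{-m_j}$ and $s_2=\sum_{j\text{ even}}2^{-m_j}$. Both binary expansions have infinitely many zeros and ones. Let $m_j\le n<m_{j+1}$, and let $s_i$ be the series containing $2^{-m_j}$. Its next term is $2^{-m_{j+2}}$, so $\|2^ns_i\|\le2^{n+1-m_{j+2}}\le\varepsilon_n$.

(iii) Let $q_1=1$, and let $q_j$ be a multiple of $q_{j-1}$ with $q_{j-1}/q_j\le\min\{1/4,c_j/2\}$. Put $J=\{j:\varepsilon_j\ge c_j\}$ and $s=\sum_{j\in J}1/q_j$. Given $n$, let $j$ be the least element of $J$ larger than $n$. Then $q_ns\in\mathbb Z+r$, where

$$0<r\le2q_{j-1}/q_j\le\min\{1/2,c_j\}.$$

Since $c_j\le\varepsilon_j\le\varepsilon_n$, the assertion follows. □

We use two auxiliary functions. The first is $\omega(x):=\sin^2(\pi x)/\pi$, which satisfies $0\le\omega(x)\le\|x\|$ and vanishes only on $\mathbb Z$. The second is

$$\kappa(x):=\int_0^x\exp(-1/y)\,dy\quad(x>0),\qquad\kappa(x):=0\quad(x\le0).$$

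It is convex, nondecreasing and $C^\infty$, each of its derivatives is bounded, and $0<\kappa(x)\le x$ for $x>0$.

Consider the following classes, all of the form $w_\theta=\lambda(\theta)W_{b(\theta)}$.

**(A)** $\Theta=\mathbb R^2$, $\lambda=\exp(s_1)$, and
$$b_n=\exp(-4^n)\,\omega(2^ns_1)\,\omega(2^ns_2).$$

**(B)** $\Theta=\{(s,\lambda):s\ge1/2,\ \lambda\ge s^2\}$, and
$$\lambda b_n=\frac14\sum_j2^{-j}\kappa\big((\alpha_{nj}+\beta_{nj})s-\alpha_{nj}\beta_{nj}-\lambda\big),$$
where $(\alpha_{nj},\beta_{nj})$, $j=1,2,\dots$, are the components of $[1/2,1]\setminus F_n$.

**(C)** The restriction of (B) to $\lambda=s^2$, with the single parameter $s\ge1/2$.

The last two classes depend on a given positive sequence $(c_n)$.

**(D)** $\Theta=\mathbb R$, $\lambda=\exp(s)$, and $b_n=\exp(-q_n^2)\,\omega(q_ns)$, with $q_n$ from Lemma 3.1(iii).

**(E)** $\Theta=(1,\infty)$, $\lambda=\theta$, and $b_n=\min\{1,c_n\}/\theta$.

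**Theorem 3.1.** *The classes (A)–(E) are contained in $\mathscr W$, and the following assertions hold.*

(i) *(A) is analytic, (B) is convex and smooth, and (C) is smooth. Each is complete for the family of all problems satisfying (IRC1).*

(ii) *(D) is analytic. If $\mathscr P$ is not of type III, then (D) is complete for $\mathscr P$ for a suitable $(c_n)$.*

(iii) *(E) is affine and regular. If $\mathscr P$ is of type I, then (E) is complete for $\mathscr P$ for a suitable $(c_n)$.*

*Proof.* In (B), the argument of $\kappa$ equals

$$(s-\alpha_{nj})(\beta_{nj}-s)-(\lambda-s^2), \tag{3.2}$$

which is at most $1/16$, while $\lambda\ge1/4$. So in all five classes the $b_n$ are continuous with values in $[0,1]$. Joint continuity follows from uniform convergence in (3.1), and membership in $\mathscr W$ from Proposition 3.1(i). Next,

$$w_\theta(u,v)=\lambda\min\{u,\tau(v)\}+\sum_n\lambda b_n\,\chi_n(u-\tau(v)).$$

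For complex $z$ we have $|\omega(z)|\le\exp(2\pi|\operatorname{Im}z|)$. Hence, in (A) and (D), the series converges locally uniformly for complex parameters, and its sum is entire. In (B), the functions $\lambda b_n$ are convex and $C^\infty$ on $\mathbb R^2$. They and their derivatives of each order are locally bounded uniformly in $n$. Since $0\le\chi_n\le2^{-n-1}$, (B) is convex and smooth, and (C) is smooth. The class (E) is affine by the same formula, and regular by Proposition 3.1(ii).

For completeness, by Proposition 3.1(ii) and (iv), it suffices to find a parameter with $0<b_n\le\varepsilon_n:=\delta_n(P)$ for all $n$.

For (A), such a parameter is given by Lemma 3.1(ii). For (B) and (C), take $s$ from Lemma 3.1(i) and $\lambda=s^2$. Then (3.2) is positive exactly for the component containing $s$, and for that component it is at most $\operatorname{dist}(s,F_n)$. Therefore

$$0<b_n\le\frac{\operatorname{dist}(s,F_n)}{4s^2}\le\varepsilon_n.$$

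For (D), take $(c_n)$ from Remark 2.2(i) and apply Lemma 3.1(iii). For (E), take $(c_n)$ from Definition 2.3. Only finitely many $n$ have $\varepsilon_n<c_n$, so every sufficiently large $\theta$ works. □

**Remark 3.1.** Each of these is a class of weak separation functions in the sense of [2, Definition 2.2], which additionally requires $\bigcap_\theta\{w_\theta>0\}\subseteq\mathscr H$. Indeed, $W_b(u,v)\le W_b(0,v)\le0$ for $u\le0$. For $v\notin K$, use $W_b(u,v)\le\tau(v)+\frac12\sup_nb_n$ and $\inf_\theta\sup_nb_n(\theta)=0$.

We can now strengthen [2, Theorem 4.4]. Up to an additive constant, the Lagrange-type function of [2] with reference point $\bar x$ is

$$L(x,\theta):=-w_\theta(f(\bar x)-f(x),g(x)).$$

The pair $(\bar x,\bar\theta)$ is a *KKT saddle point* if $w_{\bar\theta}>0$ on $\mathscr H_u$ and $L(\bar x,\theta)\le L(\bar x,\bar\theta)\le L(x,\bar\theta)$ for all $x$ and $\theta$. For regular $\theta$, we also define a dual function, which does not involve $\bar x$:

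$$\Phi(\theta):=\sup\{r\in\mathbb R:\ w_\theta(r-f(x),g(x))\le0\text{ for all }x\in X\}.$$

Regularity gives weak duality, that is, $\Phi(\theta)\le f(x)$ for every feasible $x$.

**Theorem 3.2.** *For each of the classes (A), (B), (C) and every $\bar x\in X$, the following are equivalent.*

(i) *$\bar x$ is feasible and (IRC1) holds.*

(ii) *$(\bar x,\bar\theta)$ is a KKT saddle point for some $\bar\theta$.*

(iii) *$\bar x$ is feasible and $\Phi(\bar\theta)=f(\bar x)$ for some regular $\bar\theta$.*

*Proof.* Under (i), Theorem 3.1 gives a regular $\bar\theta$ with $L(\cdot,\bar\theta)\ge0$. Since $L(\bar x,\cdot)=0$ by Proposition 3.1(iii), we obtain (ii). Also $\Phi(\bar\theta)\ge f(\bar x)$, and weak duality gives (iii).

Under (ii), $L(\bar x,\cdot)$ is bounded above. As $\lambda(\theta)$ is unbounded, Proposition 3.1(iii) shows that $\bar x$ is feasible and $L(\bar x,\bar\theta)=0$. Thus $w_{\bar\theta}\le0$ on $\mathscr K$. The same inequality holds under (iii), because the set defining $\Phi(\bar\theta)$ is closed. By monotonicity and continuity it extends to $\operatorname{cl}\mathscr E$. Since $w_{\bar\theta}>0$ on $\mathscr H_u$, (i) follows. □

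## 4. The Least Number of Parameters

In this section $(w_\theta)$ is an arbitrary class in the sense of Definition 2.1. It need not consist of Gerstewitz functions. Put

$$Y_n:=\{\theta\in\Theta:\ w_\theta(u,0)=0\text{ for all }0<u\le1/n\},\qquad Y:=\bigcup_nY_n.$$

The sets $Y_n$ are increasing and closed in $\Theta$, and $Y$ contains no regular parameter. The next lemma shows that a problem with small $\delta_n$ forces its parameter to leave any given compact subset of $\Theta\setminus Y_n$.

**Lemma 4.1.** *For every compact $Q\subseteq\Theta\setminus Y_n$ there is $c>0$ such that $\delta_n(P)\ge c$ whenever $w_\theta\le0$ on the extended image of $P$ for some $\theta\in Q$.*

*Proof.* Otherwise there are problems $P_j$ with corresponding parameters $\theta_j\in Q$ and $\delta_n(P_j)\to0$. By (2.1), there are $t_j\to0$ such that the extended image of $P_j$ contains $(u,-t_je)$ for all $u\le1/n$. Hence $w_{\theta_j}(u,-t_je)\le0$ for these $u$. A cluster point $\theta\in Q$ of $(\theta_j)$ satisfies $w_\theta(u,0)\le0$ for $0<u\le1/n$. Since $w_\theta\ge0$ on $\mathscr H$, we get $\theta\in Y_n$, a contradiction. □

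**Lemma 4.2.** *Let $G_1\subseteq G_2\subseteq\cdots$ be finite subsets of a metric space. There are $\rho_n>0$ such that every $y\notin\bigcup_nG_n$ satisfies $\operatorname{dist}(y,G_n)\ge\rho_n$ for infinitely many $n$.*

*Proof.* Choose $\rho_n$ decreasing to zero, with $2\rho_n$ smaller than every distance between distinct points of $G_{n+1}$. Suppose that, for each $n\ge N$, some $y_n\in G_n$ is at distance less than $\rho_n$ from $y$. Then $y_n$ and $y_{n+1}$ are points of $G_{n+1}$ at distance less than $2\rho_n$, so they coincide. Thus $y=y_N\in G_N$. □

**Theorem 4.1.** *Let a $d$-parameter class be complete for a family $\mathscr P$ of problems satisfying (IRC1).*

(a) *If $\Theta\setminus Y$ is σ-compact, then $\mathscr P$ is of type I. This applies in each of the following cases:*

1. *the class is regular;*
2. *the class is convex and $d=1$;*
3. *the class is convex and analytic;*
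4. *the functions $\theta\mapsto w_\theta(u,0)$, $u>0$, span a finite-dimensional space, for example because they are polynomials of bounded degree;*
5. *for every $\theta$, the function $u\mapsto w_\theta(u,0)$ is analytic on $(0,\infty)$.*

(b) *If the class is analytic and $d=1$, then $\mathscr P$ is not of type III.*

*Proof.* (a) Write $\Theta\setminus Y$ as an increasing union of compact sets $Q_n$, and let $c_n$ be given by Lemma 4.1 for $Q_n$. Every regular parameter belongs to $Q_n$ for all large $n$. Hence every $P\in\mathscr P$ has $\delta_n(P)\ge c_n$ for all large $n$.

In case 1, $Y$ is empty. For a convex class, each $Y_n$ is convex, being an intersection of zero sets of nonnegative convex functions. In case 2, $Y$ is therefore an interval, and $\Theta\setminus Y$ is σ-compact.

In the other cases we show that $(Y_n)$ is eventually constant. Then $Y$ is closed in $\Theta$, which suffices.

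In case 3, we claim that $Y_n=\Theta\cap\operatorname{aff}Y_n$. We may assume $Y_n\ne\emptyset$. Take $\theta_0$ in the relative interior of $Y_n$ and $\theta\in\Theta\cap\operatorname{aff}Y_n$. The segment $[\theta_0,\theta]$ lies in $\Theta$, and an initial part of it lies in $Y_n$. By the identity theorem, the whole segment lies in $Y_n$. This proves the claim, and the increasing affine subspaces $\operatorname{aff}Y_n$ of $\mathbb R^d$ stabilize.

In case 4, $Y_n$ is the common zero set of the space spanned by the functions with $0<u\le1/n$. These finite-dimensional spaces decrease, so they stabilize. In case 5, $Y_n=Y_1$ by the identity theorem.

(b) Let $U'$ be the union of those components of $U$ that contain a regular parameter. On none of them does the analytic extension of $\theta\mapsto w_\theta(1/n,0)$ vanish identically. Hence $Y_n$ meets every compact subset of $U'$ in a finite set.

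Write $\Theta\cap U'$ as an increasing union of compact sets $C_n$, and apply Lemma 4.2 to $G_n=Y_n\cap C_n$. The set

$$Q_n=\{\theta\in C_n:\ \operatorname{dist}(\theta,G_n)\ge\rho_n\}$$

is compact and disjoint from $Y_n$, so Lemma 4.1 assigns to it a number $c_n>0$. Every regular parameter lies in $Q_n$ for infinitely many $n$. Thus every $P\in\mathscr P$ has $\delta_n(P)\ge c_n$ for infinitely many $n$. □

The constructions of Section 3 match these bounds, which gives our main result.

**Theorem 4.2.** *Let $\mathscr P$ be any family of problems over $K$ satisfying (IRC1). The least $d\ge1$ for which a $d$-parameter class of the indicated kind is complete for $\mathscr P$ is as follows, where $\infty$ means that no $d$ suffices.*

| Kind of class | Type I | Type II | Type III |
|---|---|---|---|
| smooth | 1 | 1 | 1 |
| analytic | 1 | 1 | 2 |
| convex | 1 | 2 | 2 |
| convex and analytic | 1 | ∞ | ∞ |
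| affine | 1 | ∞ | ∞ |
| regular | 1 | ∞ | ∞ |

*Every finite entry is attained by a subclass of $\mathscr W$.*

*Proof.* The class (E) gives the first column, and (C) gives the first row. The remaining upper bounds come from (D) and (A) in the second row and from (B) in the third. Theorem 4.1(b) gives the lower bound in the second row. Theorem 4.1(a), cases 1–4, gives all the others. □

**Remark 4.1.** Suppose that $\mathscr P$ is not of type I.

(i) By case 5, no class of the usual form $\theta_0u+\underline w(v,\theta')$, with finitely many parameters, is complete for $\mathscr P$.

(ii) Let $p_\theta(v)$ be jointly continuous, $K$-nonincreasing in $v$, and zero for $v\in K$, with $\theta$ in a σ-compact subset of $\mathbb R^d$. Case 1, applied to $u-p_\theta(v)$, shows that for some $P\in\mathscr P$ the point $\bar x$ minimizes none of the functions $f+p_\theta\circ g$. So no such family of nonlinear penalties is exact on $\mathscr P$.

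(iii) The set of regular parameters of a complete class is never σ-compact, since otherwise we could restrict the class to it. In particular, it is not open in $\Theta$ and not semialgebraic. In (A), this set consists of the pairs with no dyadic coordinate.

## 5. Convex and Conic Linear Programs

The following example shows that, for every $K$, the family of all problems satisfying (IRC1) falls in the last column of Theorem 4.2.

**Example 5.1.** Let $(c_n)$ be a positive sequence, which we may assume nonincreasing, and put

$$\psi(x)=\sum_{k\ge1}2^{-k}c_k\,\kappa(x-1/k).$$

This function is $C^\infty$, convex and nondecreasing, and it is positive exactly for $x>0$. For the problem $\min\{-x:-\psi(x)e\in K\}$ with $\bar x=0$, we have $0<\delta_n=\min\{1,\psi(1/n)\}<c_n$ for all $n$. Thus the smooth convex programs in one variable that satisfy (IRC1) form a family of type III.

Here the data range over an infinite-dimensional space. We now show that the same obstruction occurs for affine data. Let $\operatorname{LP}(K)$ be the family of problems with affine $f$ and $g$ that satisfy (IRC1). For the problem $\min\{-x:\bar v+xh\in K\}$, with $\bar v\in K$ and $\bar x=0$, we have

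$$\delta_n=\min\{1,\max\{0,-\tau(\bar v+h/n)\}\}. \tag{5.1}$$

Indeed, $x\mapsto\max\{0,-\tau(\bar v+xh)\}$ is convex, nonnegative and zero at $0$, hence nondecreasing for $x\ge0$.

**Theorem 5.1.** (i) *There is a cone $K\subset\mathbb R^4$ for which the problems*

$$\min\{-x:\ (1,s,s^2,x)\in K\},\qquad\bar x=0, \tag{$P_s$}$$

*with $s\in(1/2,1)$ not a dyadic rational, satisfy (IRC1) and form a family of type III.*

(ii) *If $\dim Z\le3$, then $\operatorname{LP}(K)$ is not of type III.*

(iii) *There is a cone $K\subset\mathbb R^3$ for which $\operatorname{LP}(K)$ is of type II.*

*Proof.* (i) The set

$$\Gamma=\{(r,r^2,0):\ 1/2\le r\le1\}\ \cup\ \bigcup_n\{(r,r^2,1/n):\ r\in F_n\}$$

is compact and affinely spans $\mathbb R^3$. Hence $K=\operatorname{cone}(\{1\}\times\operatorname{conv}\Gamma)$ is closed, convex and pointed, with nonempty interior.

Let $s\in(1/2,1)$ be nondyadic. On $\Gamma$, the affine function $(y_1,y_2,y_3)\mapsto y_2-2sy_1+s^2$ equals $(y_1-s)^2$ and vanishes only at $(s,s^2,0)$. This point is therefore its only zero in $\operatorname{conv}\Gamma$. So $x=0$ is the only feasible point of $(P_s)$, and $\delta_n(P_s)>0$ by (5.1).

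For $r\in F_n$ we have $\tau(1,r,r^2,1/n)\ge0$. Since $\tau$ is Lipschitz, there is a constant $M>0$, independent of $s$ and $n$, with

$$\delta_n(P_s)\le M\operatorname{dist}(s,F_n).$$

The nondyadic number constructed in Lemma 3.1(i) for $\varepsilon_n=c_n/(2M)$ gives $\delta_n(P_s)<c_n$ for all $n$.

(ii) Identify $Z$ with a Euclidean space, and let $K^*$ be the dual cone. Let $P\in\operatorname{LP}(K)$, $\bar v=g(\bar x)$ and $V=g(X)$. The image $\mathscr K$ is an affine subspace that contains $(0,\bar v)$ but not $(1,\bar v)$. Hence $\mathscr K=\{(\ell(v),v):v\in V\}$, where $\ell$ is affine, $\ell(\bar v)=0$, and $\ell\le0$ on $V\cap K$. We distinguish four cases.

Case 1: $\ell=0$. Then $\delta_n(P)=1$.

Case 2: there is $v_0\in V\cap\operatorname{int}K$. Put $t_0=\tau(v_0)>0$. Let $v\in V$ satisfy $\ell(v)\ge1/n$, so that $t=-\tau(v)>0$. By concavity of $\tau$, the point $(t_0v+tv_0)/(t_0+t)$ lies in $V\cap K$. Applying $\ell$ gives $t|\ell(v_0)|\ge t_0/n$.

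Case 3: $0\in V$. Then $0$ and $2\bar v$ lie in $V\cap K$, and $\ell(\bar v)=0$ forces $\ell(0)=0$. Thus $\mathscr E$ is a cone, and $\delta_n(P)\ge\delta_1(P)/n$ by (2.1).

In these three cases $\delta_n(P)\ge n^{-2}$ for all large $n$, so these problems form a family of type I.

Case 4: none of the above holds. Separating $V$ from $\operatorname{int}K$, and using $\bar v\in V\cap K$, we find a unit vector $y\in K^*$ with $V\subseteq y^\perp$. Since $0\notin V$ and $\dim V\ge1$, we have $\dim Z=3$ and $V$ is a line. Write $V=\bar v+\mathbb Rh$ with $\ell(\bar v+xh)=x$. Then

$$\bar v=\beta p,\qquad h=\alpha p+\eta z,\qquad\beta,\eta>0,$$

where $\nu=(p,y,z)$ belongs to the compact set $T$ of orthonormal triples with $p\in K$ and $y\in K^*$.

For any $\nu\in T$, put $m_\nu(x)=-\tau(p+xz)$. This function is convex and zero at $0$. It is nonnegative because $y^\perp$ misses $\operatorname{int}K$, and therefore nondecreasing for $x\ge0$. For the triple of $P$ and small $x>0$,

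$$0<-\tau(\bar v+xh)=(\beta+\alpha x)\,m_\nu\Big(\frac{\eta x}{\beta+\alpha x}\Big).$$

So $m_\nu>0$ on $(0,\infty)$, and by (5.1) there is an integer $j\ge1$ with

$$\delta_n(P)\ge\frac1j\,m_\nu\Big(\frac1{jn}\Big)\quad\text{for all large }n. \tag{5.2}$$

By Remark 2.2(i), it suffices to treat the problems with a fixed $j$.

Let $D_n$ be the set of all $y$ such that $m_{(p,y,z)}(1/n)=0$ for some $(p,y,z)\in T$. These sets increase, and we claim that they are finite. For $y\in D_n$, the triangle with vertices $0$, $p$, $p+z/n$ has area $1/(2n)$. It lies in $y^\perp$ and in the boundary of the convex body $K\cap B(0,2)$. Distinct $y$ give distinct planes, and this boundary has finite area, which proves the claim.

Put $D=\bigcup_nD_n$. If $y\in D$, then $K\cap y^\perp$ is two-dimensional, and $m_\nu>0$ on $(0,\infty)$ forces $p$ to lie on one of its two boundary rays. So only countably many triples with $y\in D$ arise from problems. By (5.2), each of them accounts for a family of type I.

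For the problems with $y\notin D$, apply Lemma 4.2 to $G_n=D_{jn}$. On the compact set

$$\{\nu\in T:\ \operatorname{dist}(y,D_{jn})\ge\rho_n\},$$

the right side of (5.2) is continuous and positive, so it is at least some $c_n>0$. Each of these problems thus has $\delta_n(P)\ge c_n$ for infinitely many $n$. Remark 2.2(i) now gives (ii).

(iii) Let $C$ be the ternary Cantor set, and let $G$ be the primitive of the Cantor function on $[0,1]$ with $G(0)=0$. Let $K$ be the cone generated by $\{(1,s,r):0\le s\le1,\ G(s)\le r\le1\}$. For $s\in C$, consider

$$\min\{-x:\ (1,\ s+x,\ G(s)+G'(s)x)\in K\},\qquad\bar x=0.$$

By (5.1), the corresponding numbers $\delta_n(s)$ are continuous in $s$.

Let $N$ be the set of left endpoints of the components of $[0,1]\setminus C$. It is countable and dense in $C$. For $s\in N$, the function $G$ is affine immediately to the right of $s$, so $\delta_n(s)=0$ for large $n$. For $s\in C\setminus N$, we have $G'(s')>G'(s)$ whenever $s<s'\le1$. Then no $x>0$ is feasible, so $\delta_n(s)>0$ for all $n$ and (IRC1) holds.

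Given a positive sequence $(c_n)$, the sets

$$\{s\in C:\ \delta_n(s)<c_n\text{ for some }n\ge k\},\qquad k\ge1,$$

are open in $C$ and contain $N$. Since $C$ has no isolated points, Baire's theorem gives a point of their intersection outside $N$. Hence $\operatorname{LP}(K)$ is not of type I, and by (ii) it is of type II. □

## 6. Conclusions

For scalar problems with a solid ordering cone, the set parameter in the saddle point theorem of [2] can be replaced by two real numbers entering analytically or convexly, or by one entering smoothly. The same classes give strong duality with attainment under (IRC1), a direction proposed in [2]. Within the jointly continuous classes of Definition 2.1, these numbers are optimal, and no finite number suffices for regular classes or for classes that are both convex and analytic. All these lower bounds already hold for one-variable linear programs over one four-dimensional cone.

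The results concern the existence of multipliers, not their computation. By Remark 4.1(iii), a class complete for a family of type II or III always has regular parameters that lose regularity under arbitrarily small perturbations. It would be interesting to obtain a similar classification for vector-valued objectives.
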